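# A short proof of the oracle inequality for conditional mean residual life estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel and Comte (2011) proved an oracle inequality for a penalised estimator of the conditional mean residual life on a compact set, built from uncensored data and dyadic piecewise polynomials. We give an elementary proof for the same estimator and penalty, with the same remainder of order $1/n$. It rests on one fourth moment computation and on Hoeffding's inequality for real variables, and it uses neither truncation nor Talagrand's inequality. We keep their bounds on the law of the data and their condition on a preliminary estimator, but require four moments of the lifetime instead of six. The dependence of the constants on the covariate density is made explicit.

**Keywords:** adaptive estimation; covariate; mean residual life; model selection; U-statistic

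**MSC:** 62G05; 62N02

## 1. Introduction

A patient who has survived up to time $y$ wants to know how long he or she can still expect to live. For a lifetime $Y\ge0$ and a real covariate $X$, the answer is the conditional mean residual life (MRL)

$$e(y|x)=\mathbb E(Y-y\mid Y>y,\,X=x),\tag{1}$$

which is set to $0$ when $\mathbb P(Y>y\mid X=x)=0$. Hall and Wellner (1981) studied the empirical MRL without covariates. Oakes and Dasu (1990) introduced a proportional model, and McLain and Ghosh (2011) estimated (1) nonparametrically. Brunel and Comte (2011) minimised a least-squares contrast over nested spaces and selected one space by penalisation. Their main result, Theorem 3.1, is an oracle inequality for the mean integrated squared error (MISE).

Their proof, the only one known to us, splits an empirical process into three pieces by truncation. Two of the pieces are handled by the inequality of Talagrand (1996), one of them after a second truncation. A two-sided comparison of empirical and theoretical norms on a space of bivariate functions is imported from Comte, Gaïffas and Guilloux (2011).

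In this paper, these steps are replaced by two observations.

* The squared norm of the noise on a model of dimension $D$ in the $x$-direction is a diagonal sum plus a degenerate U-statistic. A single sample mean controls the diagonal sums of all models. The fourth moment of the U-statistic, obtained by counting indices, shows that the model contributes $O(1/(nD)+D/n^2)$ to the remainder. Over dyadic $D\le\sqrt n$, these contributions add up to $O(1/n)$.
* Only a lower bound on the empirical norm is needed. Keeping just the subjects who survive the whole time window reduces this bound to one for a block diagonal matrix in the $x$-variable, to which Hoeffding's inequality applies entry by entry.

The tools are classical. We start, like Brunel and Comte, from the usual comparison of penalised contrasts on a favourable event; see Barron, Birgé and Massart (1999) and Baraud (2002). Baraud (2000, 2002) obtained oracle inequalities under moment conditions through a moment inequality for suprema of empirical processes. Li (1987) proved asymptotic optimality of $C_p$ using the moment bounds of Whittle (1960) for quadratic forms; see also Polyak and Tsybakov (1990). The separation of a degenerate U-statistic from a quadratic error appears in Hall (1984), and in model selection in Lerasle (2012). Moment inequalities far more general than our Lemma 5.1 are given by Giné, Latała and Zinn (2000). Our contribution is to show that the elementary fourth moment suffices for the full theorem.

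Section 2 recalls the procedure, and Section 3 states the MISE bound and the resulting rate. Section 4 gives an example concerning the constants. The proof is in Section 5.

## 2. Estimation strategy

### 2.1. The contrast

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with density $f_{(X,Y)}$. Let $f_X$ be the density of $X$, and let $\bar F_1(x,y)=\int_y^\infty f_{(X,Y)}(x,u)\,du$. The estimation set is $A=A_1\times A_2$, where $A_1=[0,1]$ and $A_2=[a,b]\subset[0,\infty)$ has length $\ell>0$. Put

$$\|T\|_A^2=\iint_A T^2,\qquad \|T\|_\mu^2=\iint_A T^2\bar F_1,$$

$$\langle S,T\rangle_n=\frac1n\sum_{i=1}^n\mathbf 1_{A_1}(X_i)\int_{A_2}S(X_i,y)T(X_i,y)\mathbf 1_{\{Y_i\ge y\}}\,dy .$$

The associated seminorm satisfies $\mathbb E\|T\|_n^2=\|T\|_\mu^2$. For $T$ supported in $A$, the contrast of Brunel and Comte is

$$\Gamma_n(T)=\|T\|_n^2-\frac2n\sum_{i=1}^n\int_{A_2}T(X_i,y)(Y_i-y)_+\,dy .\tag{2}$$

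### 2.2. Assumptions and model collection

The procedure uses a preliminary statistic $\hat{\bar F}_0$. We keep the original labels of the assumptions.

**(A1)** There are $\bar F_0,f_1>0$ such that $\bar F_1\ge\bar F_0$ on $A$ and $f_X\le f_1$ on $A_1$.

**(A3)** $\mathbb P(|\hat{\bar F}_0-\bar F_0|>\bar F_0/2)\le c_0/n^5$ for a constant $c_0$.

**(A4′)** $\mathbb E Y^4<\infty$.

The original theorem assumes $\mathbb EY^6<\infty$ in place of (A4′). It also assumes a tail condition (A0) and the boundedness (A2) of $e$ on $A$, neither of which is needed here. Under (A1), we have $\bar F_0\|T\|_A^2\le\|T\|_\mu^2\le f_1\|T\|_A^2$.

Fix an integer $r\ge0$. Let $F_m$ be the space of piecewise polynomials of degree at most $r$ on the $2^m$ dyadic intervals of $A_1$, extended by zero outside $A_1$. Its dimension is $D_m=(r+1)2^m$, and the rescaled Legendre polynomials form an orthonormal basis $(\varphi_j^m)_j$. The index $m$ ranges over a nonempty set $\mathcal M_n$ on which $D_m\le\sqrt n/\log n$. Let $\phi_1$ be a constant such that

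$$\sum_j\varphi_j^m(x)^2\le\phi_1D_m\qquad\text{for all }x,\ m.\tag{3}$$

Let $\mathcal H_n$ be any finite-dimensional subspace of $\mathbb L^2(A_2)$, with orthonormal basis $(\psi_k)_k$. The models are the nested spaces $S_m=F_m\otimes\mathcal H_n$.

**Remark 2.1.** Inequality (3) is inequality (9) of Brunel and Comte. It holds with $\phi_1=r+1$, with equality at $x=0$, so the value $\sqrt{r+1}$ printed there is too small when $r\ge1$. As in their proof, $\phi_1$ stands here for a constant satisfying (3). To keep the printed value in the penalty below, multiply $\kappa$ by $\sqrt{r+1}$.

### 2.3. The estimator

The smallest eigenvalue of the empirical Gram matrix of $S_m$ is

$$\lambda_m=\min\{\|T\|_n^2:\ T\in S_m,\ \|T\|_A=1\}.$$

Define

$$\hat e_m=\begin{cases}\arg\min_{T\in S_m}\Gamma_n(T)&\text{if }\lambda_m\ge\max(\hat{\bar F}_0/3,\ n^{-1/2}),\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

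The final estimator is $\tilde e=\hat e_{\hat m}$, where $\hat m$ minimises $\Gamma_n(\hat e_m)+\operatorname{pen}(m)$ over $\mathcal M_n$.

## 3. Oracle inequality and rate of convergence

### 3.1. MISE bound

Let $e_m$ be the orthogonal projection of $e$ on $S_m$ in $\mathbb L^2(A)$.

**Theorem 3.1.** *In the setting of Section 2, assume (A1), (A3) and (A4′). Let $\kappa\ge16$ and*

$$\operatorname{pen}(m)=\kappa\phi_1\frac{M}{\bar F_0}\frac{D_m}{n},\qquad M=\mathbb EY^3+\ell\,\mathbb EY^2 .$$

*Then*

$$\mathbb E\|\tilde e-e\|_A^2\le\frac{34}{\bar F_0}\inf_{m\in\mathcal M_n}\Big(\inf_{T\in S_m}\|e-T\|_\mu^2+\operatorname{pen}(m)\Big)+\frac{C'}n .\tag{5}$$

*In particular, with $C=34\max(1,f_1)/\bar F_0$,*

$$\mathbb E\|\tilde e-e\|_A^2\le C\inf_{m\in\mathcal M_n}\big(\|e-e_m\|_A^2+\operatorname{pen}(m)\big)+\frac{C'}n .\tag{6}$$

*The constant $C'$ depends only on $\bar F_0$, $f_1$, $c_0$, an upper bound for $\mathbb EY^4$, and the fixed quantities $r,\phi_1,\ell$.*

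Inequality (6) is the conclusion of Theorem 3.1 of Brunel and Comte. Their statement does not list $f_1$, $c_0$ or the fixed quantities among the arguments of the constants, although their proof uses them. In particular, $f_1$ enters when $\|e-e_m\|_\mu$ is replaced by $\|e-e_m\|_A$ in their display (33). Section 4 shows that it cannot be removed from $C$. Other nested bases are treated in Section 5.5.

### 3.2. Rate of convergence

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $\mathcal M_n$ contain every $m$ with $D_m\le\sqrt n/\log n$. Suppose that, for some fixed $L$, $\alpha_1>1/2$ and $\alpha_2>0$,*

$$\|e-e_m\|_A^2\le L\big(D_m^{-2\alpha_1}+(\dim\mathcal H_n)^{-2\alpha_2}\big)\quad\text{for all }m\in\mathcal M_n,$$

*and that $(\dim\mathcal H_n)^{-2\alpha_2}=O(1/n)$. Then $\mathbb E\|\tilde e-e\|_A^2=O(n^{-2\alpha_1/(2\alpha_1+1)})$.*

This follows from (6) by taking $D_m$ of order $n^{1/(2\alpha_1+1)}$. The approximation hypothesis is the usual one on anisotropic Besov spaces.

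## 4. An example

This section is not used in the proof. It shows that, whatever $\kappa$ is, (6) cannot hold with $C$ depending on $\bar F_0$ alone, even if $C'$ may also depend on $f_1$, $\mathbb EY^6$ and $\sup_Ae$. Suppose that it does.

Take $r=0$, $A_2=[0,1]$ and $\hat{\bar F}_0=\bar F_0=1/6$. Let $\mathcal M_n$ be as large as allowed, and let $\mathcal H_n$ be the largest $F_m$. Fix $\delta\in(0,1)$, and let $B_n$ consist of the leftmost fraction $\delta$ of each cell of the finest partition. Consider two laws, both satisfying (A1).

* Under $P_n$, $X$ has density $\frac12+\frac1{2\delta}\mathbf 1_{B_n}$ on $[0,1]$. Given $X$, $Y$ is exponential with mean $1+\mathbf 1_{B_n}(X)$. Thus $e(y|x)=1+\mathbf 1_{B_n}(x)$.
* Under $P^\circ$, $X$ is uniform and independent of $Y$, and $Y$ has the same marginal law as under $P_n$. This law is a mixture of exponentials with means $1$ and $2$, the latter with weight $(1+\delta)/2$. Its MRL $e^\circ$ is continuous and at least $3/2$.

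The estimator uses $X_i$ only through the finest cell containing it, so it has the same distribution under both laws. Applying (6) under $P^\circ$ gives $\mathbb E\|\tilde e-e^\circ\|_A^2\to0$. Since $e=1$ off $B_n$, the risk under $P_n$ has lower limit at least $(1-\delta)/4$. But $\|e-e_0\|_A^2\le\delta$, so (6) under $P_n$ bounds its upper limit by $C\delta$. This is a contradiction for small $\delta$.

## 5. Proofs

Throughout, $K$ denotes a constant that may change from line to line and depends only on the quantities allowed for $C'$.

### 5.1. Proof of Theorem 3.1

Define the residuals and their norms by

$$\varepsilon_i(y)=(Y_i-y)_+-e(y|X_i)\mathbf 1_{\{Y_i\ge y\}},\qquad w_i^2=\int_{A_2}\varepsilon_i(y)^2\,dy .$$

By (1), for each $y$ the subtracted term is the conditional expectation of $(Y_i-y)_+$ given $(X_i,\mathbf 1_{\{Y_i\ge y\}})$. Hence $\mathbb E(\varepsilon_i(y)\mid X_i)=0$. Conditional expectation contracts $\mathbb L^p$ norms and $(Y_i-y)_+\le Y_i$, so

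$$\|e\|_\mu^2\le\ell\,\mathbb EY^2,\qquad \mathbb Ew_1^2\le\ell\,\mathbb EY^2\le M,\qquad q:=\mathbb Ew_1^4\le\ell\int_{A_2}\mathbb E\varepsilon_1(y)^4dy\le16\ell^2\,\mathbb EY^4.\tag{7}$$

Also, (A1) gives $\bar F_0\le\mathbb P(Y\ge b)$. Therefore $\bar F_0\le1$ and $M\ge\bar F_0\ell^3$.

Set $\nu_n(T)=n^{-1}\sum_i\int_{A_2}T(X_i,y)\varepsilon_i(y)\,dy$. Then (2) becomes

$$\Gamma_n(T)=\|T\|_n^2-2\langle T,e\rangle_n-2\nu_n(T).\tag{8}$$

Finally, let

$$Z_m=\sup_{T\in S_m,\ \|T\|_A\le1}\nu_n(T)^2=\sum_{j,k}\nu_n(\varphi_j^m\otimes\psi_k)^2,\qquad Q=\max_{m\in\mathcal M_n}\Big(Z_m-2\phi_1M\frac{D_m}n\Big)_+ .$$

The following three bounds are proved in Sections 5.2–5.4.

**Proposition 5.1.** $\mathbb E\|\tilde e-e\|_A^4\le Kn$.

**Proposition 5.2.** *For $n\ge4$,* $\mathbb P(\min_m\lambda_m<\bar F_0/2)\le K/n^3$.

**Proposition 5.3.** *For $n\ge4$,* $\mathbb EQ\le K/n$.

If $n<4/\bar F_0^2$, Proposition 5.1 already bounds the risk by $K/n$. Assume therefore that $n\ge4/\bar F_0^2\ge4$, and let

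$$\Omega=\{\hat{\bar F}_0\le3\bar F_0/2\}\cap\{\min_m\lambda_m\ge\bar F_0/2\}.$$

By (A3) and Proposition 5.2, $\mathbb P(\Omega^c)\le K/n^3$. Proposition 5.1 and the Cauchy–Schwarz inequality give

$$\mathbb E\big(\|\tilde e-e\|_A^2\mathbf 1_{\Omega^c}\big)\le K/n.\tag{9}$$

On $\Omega$, every $\hat e_m$ is given by the first line of (4). Fix $m$ and $T\in S_m$, and put $\Delta=\tilde e-T$. Then $\Delta\in S_{m'}$, where $m'=\max(m,\hat m)$. By the definition of $\hat m$, we have $\Gamma_n(\tilde e)+\operatorname{pen}(\hat m)\le\Gamma_n(T)+\operatorname{pen}(m)$. Using (8), we get

$$\begin{aligned}\|\Delta\|_n^2&\le2\langle\Delta,e-T\rangle_n+2\nu_n(\Delta)+\operatorname{pen}(m)-\operatorname{pen}(\hat m)\\&\le\frac12\|\Delta\|_n^2+2\|e-T\|_n^2+\frac{\bar F_0}8\|\Delta\|_A^2+\frac8{\bar F_0}Z_{m'}+\operatorname{pen}(m)-\operatorname{pen}(\hat m).\end{aligned}$$

On $\Omega$, $\|\Delta\|_n^2\ge\bar F_0\|\Delta\|_A^2/2$. Since $\kappa\ge16$,

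$$\frac8{\bar F_0}Z_{m'}\le\operatorname{pen}(m')+\frac{8Q}{\bar F_0}\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)+\frac{8Q}{\bar F_0}.$$

Consequently, on $\Omega$,

$$\frac{\bar F_0}8\|\Delta\|_A^2\le2\|e-T\|_n^2+2\operatorname{pen}(m)+\frac{8Q}{\bar F_0}.$$

Now $\|\tilde e-e\|_A^2\le2\|\Delta\|_A^2+2\|e-T\|_\mu^2/\bar F_0$. Taking expectations yields

$$\mathbb E\big(\|\tilde e-e\|_A^2\mathbf 1_\Omega\big)\le\frac{34}{\bar F_0}\big(\|e-T\|_\mu^2+\operatorname{pen}(m)\big)+\frac{128}{\bar F_0^2}\,\mathbb EQ .$$

Together with (9) and Proposition 5.3, this proves (5). Taking $T=e_m$ gives (6). ∎

### 5.2. Proof of Proposition 5.1

Either $\tilde e=0$, or $\lambda_{\hat m}\ge n^{-1/2}$ and $\Gamma_n(\tilde e)\le\Gamma_n(0)=0$. In the second case, (2) and the Cauchy–Schwarz inequality give $\|\tilde e\|_n^2\le2\|\tilde e\|_n(\ell n^{-1}\sum_iY_i^2)^{1/2}$. In both cases, therefore,

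$$\|\tilde e\|_A^2\le\sqrt n\,\|\tilde e\|_n^2\le4\ell\sqrt n\cdot\frac1n\sum_{i=1}^nY_i^2 .$$

Hence $\mathbb E\|\tilde e\|_A^4\le16\ell^2n\,\mathbb EY^4$. Moreover, $\|e\|_A^2\le\ell\,\mathbb EY^2/\bar F_0$ by (7). ∎

### 5.3. Proof of Proposition 5.2

Let $(\varphi_j)$ be the basis of the largest $F_m$, and let $B$ be the matrix with entries

$$B_{jj'}=\frac1n\sum_{i=1}^n\varphi_j(X_i)\varphi_{j'}(X_i)\mathbf 1_{\{Y_i\ge b\}} .$$

Any $T$ in any of the models can be written as $T(x,y)=\sum_ju_j(y)\varphi_j(x)$. Since $\mathbf 1_{\{Y_i\ge y\}}\ge\mathbf 1_{\{Y_i\ge b\}}$ for $y\in A_2$,

$$\|T\|_n^2\ge\int_{A_2}u(y)^\top B\,u(y)\,dy,\qquad\text{while}\qquad\|T\|_A^2=\int_{A_2}|u(y)|^2dy .$$

By (A1), $u^\top(\mathbb EB)u=\int_{A_1}(\sum_ju_j\varphi_j(x))^2\bar F_1(x,b)\,dx\ge\bar F_0|u|^2$ for every vector $u$. So $\min_m\lambda_m\ge\bar F_0/2$ as soon as the operator norm of $B-\mathbb EB$ is at most $\bar F_0/2$. This matrix is block diagonal with blocks of order $r+1$. It therefore suffices that all its entries be at most $t=\bar F_0/(2r+2)$ in absolute value.

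By the inequality of Hoeffding (1963), a mean of $n$ independent variables with values in $[-c,c]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-nt^2/(2c^2))$. By (3), we can take $c=\phi_1\sqrt n/\log n$. There are at most $n$ entries, so the probability of failure is at most

$$2n\exp\Big(-\frac{t^2\log^2n}{2\phi_1^2}\Big)\le\frac K{n^3}.\qquad∎$$

### 5.4. Proof of Proposition 5.3

**Lemma 5.1.** *Let $V_1,\dots,V_n$ be i.i.d. centred vectors in a Euclidean space, with $\mathbb E|V_1|^4<\infty$, and let $h_{il}=\langle V_i,V_l\rangle$. Then*

$$\mathbb E\Big(\sum_{i\ne l}h_{il}\Big)^4\le105\,n^4(\mathbb Eh_{12}^2)^2+3^8n^3\,\mathbb Eh_{12}^4 .$$

*Proof.* Expand the left side into terms $\mathbb E(h_{i_1l_1}h_{i_2l_2}h_{i_3l_3}h_{i_4l_4})$ with $i_s\ne l_s$. If some value occurs only once among the eight indices, the term vanishes, because the product is linear in a centred vector independent of the others.

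At most $3^8n^3$ terms involve three or fewer values. Each is at most $\mathbb Eh_{12}^4$, by Hölder's inequality.

In the remaining terms, four values occur twice each. Eight positions can be paired in $105$ ways, so there are at most $105n^4$ such terms. Up to relabelling, the product is $(h_{12}h_{34})(h_{12}h_{34})$ or $(h_{12}h_{34})(h_{23}h_{41})$. By independence, each bracket has second moment $(\mathbb Eh_{12}^2)^2$. The Cauchy–Schwarz inequality bounds the term by the same quantity. ∎

Fix $m$, and consider the i.i.d. vectors

$$V_i=\Big(\varphi_j^m(X_i)\int_{A_2}\psi_k(y)\varepsilon_i(y)\,dy\Big)_{j,k}.$$

They are centred, because $\mathbb E(\varepsilon_i(y)\mid X_i)=0$, and

$$Z_m=\Big|\frac1n\sum_iV_i\Big|^2=\frac1{n^2}\sum_ih_{ii}+U_m,\qquad U_m=\frac1{n^2}\sum_{i\ne l}h_{il}.$$

Let $\Phi(x,x')=\sum_j\varphi_j^m(x)\varphi_j^m(x')$. The Cauchy–Schwarz and Bessel inequalities give, for all $i$ and $l$,

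$$|h_{il}|\le|\Phi(X_i,X_l)|\,w_iw_l .\tag{10}$$

By (3) and orthonormality,

$$|\Phi|\le\phi_1D_m,\qquad\int\Phi(x,x')^2dx'=\Phi(x,x)\le\phi_1D_m.\tag{11}$$

*The diagonal.* Put $W=n^{-1}\sum_iw_i^2$ and $a_m=\phi_1MD_m/n$. Since $\mathbb EW\le M$ and $D_m\le\sqrt n$,

$$\frac1{n^2}\sum_ih_{ii}\le\frac{\phi_1D_m}nW\le a_m+\frac{\phi_1}{\sqrt n}|W-\mathbb EW| .$$

The last term does not depend on $m$, and its expectation is at most $\phi_1\sqrt q/n$. Using $(u-v)_+\le u^4/v^3$ for real $u$ and $v>0$, we obtain

$$\mathbb EQ\le\frac{\phi_1\sqrt q}n+\sum_{m\in\mathcal M_n}\mathbb E(U_m-a_m)_+\le\frac{\phi_1\sqrt q}n+\sum_{m\in\mathcal M_n}\frac{\mathbb EU_m^4}{a_m^3}.\tag{12}$$

*The off-diagonal part.* By (10), (11) and independence, $\mathbb Eh_{12}^4\le(\phi_1D_m)^4q^2$. For the second moment, use $2w_1^2w_2^2\le w_1^4+w_2^4$ and symmetry, and then integrate out $X_2$:

$$\mathbb Eh_{12}^2\le\mathbb E\big[w_1^4\,\Phi(X_1,X_2)^2\big]\le f_1\,\mathbb E\Big[w_1^4\int\Phi(X_1,x')^2dx'\Big]\le f_1\phi_1D_m\,q .$$

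Lemma 5.1 now gives

$$\frac{\mathbb EU_m^4}{a_m^3}\le\frac{q^2}{M^3}\Big(\frac{105f_1^2}{\phi_1\,nD_m}+\frac{3^8\phi_1D_m}{n^2}\Big).$$

The dimensions are dyadic, so $\sum_m1/D_m\le2$ and $\sum_mD_m\le2\sqrt n$. Since $q\le16\ell^2\,\mathbb EY^4$ and $M\ge\bar F_0\ell^3$, inequality (12) yields $\mathbb EQ\le K/n$. ∎

### 5.5. Other bases

Theorem 3.1 remains true, with $\kappa\ge32$, for any nested spaces $F_m\subset\mathbb L^2(A_1)$, indexed by increasing dimension $D_m\le\sqrt n/\log n$, whose orthonormal bases satisfy (3). This includes the trigonometric basis. Only two steps change.

In Section 5.3, replace the entrywise bound by Hoeffding's inequality in Euclidean space (Pinelis 1994, Theorem 3.5). It states that the mean of $n$ independent centred vectors of norm at most $c$ has norm exceeding $t$ with probability at most $2\exp(-nt^2/(2c^2))$. Apply it to $B-\mathbb EB$ in the Frobenius norm, with $c=2\phi_1\sqrt n/\log n$ and $t=\bar F_0/2$.

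In the definition of $Q$, keep only the largest model in each range $2^s\le D_m<2^{s+1}$. Over these models, $\sum1/D_m\le2$ and $\sum D_m\le4\sqrt n$, so Section 5.4 applies. Since $Z_m$ increases with the model, $Z_m\le4\phi_1MD_m/n+Q$ for every $m$, and Section 5.1 goes through with $\kappa\ge32$.
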